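# A SHORT PROOF OF THE LIMIT LAW OF THE CANONICAL CORRELATION COEFFICIENTS BETWEEN THE PAST AND THE FUTURE OF A HIGH-DIMENSIONAL WHITE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an $M$-dimensional circular complex Gaussian white noise observed over $N$ instants, and a fixed number $L$ of lags, with $ML/N\to c\in(0,1)$. Tieplova, Loubaton and Pastur showed that the empirical distribution of the squared sample canonical correlation coefficients between its past and its future converges almost surely to Wachter's law. A short and complete proof is given here. It removes one scalar component of the noise at a time and leads directly to a quadratic equation for the Stieltjes transform. It needs no free probability, no earlier random matrix limit theorem and no bound on extreme singular values. The same proof allows $L$ to grow, provided that $L^3\log N/N\to0$.

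***Index Terms*—** Canonical correlation analysis, block Hankel random matrices, Wachter's law, leave-one-out method

## 1. INTRODUCTION

The canonical correlation coefficients of two subspaces, which go back to Hotelling [4], are the cosines of their principal angles. For a multivariate time series $(\mathbf y_n)$, the subspaces of interest are its past and its future, and the coefficients carry the order of its state-space models [6]. To estimate them with $L$ lags, one forms the $ML\times N$ block Hankel matrices

$$
\mathbf Y_p=(\mathbf y_{l+j-1})_{1\le l\le L,\ 1\le j\le N},\qquad
\mathbf Y_f=(\mathbf y_{L+l+j-1})_{1\le l\le L,\ 1\le j\le N},
$$

where $M$ is the dimension of $\mathbf y_n$, and computes the coefficients of their row spaces. For a white noise the true coefficients vanish, but the estimates do not when $ML$ is comparable to $N$. Tieplova, Loubaton and Pastur [12] found their limit distribution in the complex Gaussian case. It is the law obtained by Wachter [13] for two independent matrices with i.i.d. Gaussian entries, although $\mathbf Y_p$ and $\mathbf Y_f$ share almost all their entries.

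This paper gives an elementary proof of that theorem. The $M$ scalar components of the standardized noise are independent, and each contributes $2L$ rows to the two matrices. We show that these rows are nearly orthogonal for the bilinear forms built from the other components. An exact identity expresses the resolvent trace of the sum of the past and future projections through these forms, and a quadratic equation follows. The only matrices whose inverses must be estimated are of size $2L$ and are close to positive multiples of the identity.

We know of two earlier proofs. The one sketched in [12] makes the data periodic and obtains asymptotic freeness from unitary invariance and a lemma of Evans and Tse [2]. It then passes from Gram matrices to projections, using the Marchenko–Pastur limit and the almost sure location of the extreme singular values of block Hankel matrices, a substantial result in itself (see [7]). It ends by evaluating a free multiplicative convolution. The other proof, by Tieplova and Loubaton [11], is part of a detailed resolvent analysis based on Gaussian integration by parts and the Poincaré–Nash inequality. That analysis also confines the eigenvalues to a neighbourhood of the limiting support, which we do not attempt. None of these ingredients is used below.

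Several of our ideas are borrowed. Removing one vector and using the concentration of quadratic forms is the classical route to the Marchenko–Pastur law [9], [1], [14]. A block version is applied in [15] to principal angles in a different model. The invariance of the noise under modulation is used by Loubaton and Tieplova [8, Lemma 6] to show that certain mean resolvents are block diagonal. Formula (8) is the partial regression formula of Frisch and Waugh [3]. The relation between principal angles and the sum of two projections is classical (see e.g. [5]). Our contribution is to combine these ideas so that the removal argument acts on the projections themselves.

## 2. THE MAIN RESULT

Let $(\mathbf y_n)$ be independent $\mathcal N_c(0,\mathbf R)$ vectors of $\mathbb C^M$, where $\mathbf R$ is any positive definite matrix. We write $N\to\infty$ for the regime in which $L$ is fixed and $c_N=ML/N\to c\in(0,1)$. Throughout, $N$ is large enough that $ML<N$ and $2L\le N$. Put

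$$
\boldsymbol\Sigma=(\mathbf Y_f\mathbf Y_f^*)^{-1/2}\,\mathbf Y_f\mathbf Y_p^*\,(\mathbf Y_p\mathbf Y_p^*)^{-1/2}.
$$

The inverses exist almost surely, as checked in Section 3.2. The eigenvalues $\lambda_1,\dots,\lambda_{ML}\in[0,1]$ of $\boldsymbol\Sigma\boldsymbol\Sigma^*$ are the squared sample canonical correlation coefficients. Let $\hat\mu_N=\frac1{ML}\sum_k\delta_{\lambda_k}$.

**Theorem 1 ([12]).** *Let $b=4c(1-c)$. Almost surely, as $N\to\infty$, $\hat\mu_N$ converges weakly to*

$$
d\mu(\lambda)=\frac{\sqrt{\lambda(b-\lambda)}}{2\pi c\,\lambda(1-\lambda)}\,\mathbf 1_{[0,b]}(\lambda)\,d\lambda+\max\Big(2-\frac1c,\,0\Big)\,\delta_1 .\tag{1}
$$

The proof treats all $c\in(0,1)$ at once. It also produces the measure (1), so Wachter's theorem is not assumed.

## 3. PROOF OF THE THEOREM

### 3.1. Background on concentration inequalities.

Two standard inequalities are needed. First, let $\xi\sim\mathcal N_c(0,I_n)$ with $n\le 2N$, and let $H$ be a deterministic matrix with spectral norm $\|H\|\le1$. Then, for $0<\epsilon\le1$,

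$$
\mathbb P\big(|\xi^*H\xi-\operatorname{Tr}H|>N\epsilon\big)\le4e^{-N\epsilon^2/32}.\tag{2}
$$

Indeed, after diagonalization, the real and imaginary parts of $\xi^*H\xi-\operatorname{Tr}H$ each have the form $\sum_i a_i(e_i-1)$, with $|a_i|\le1$ and independent standard exponential variables $e_i$. Since $\mathbb Ee^{u(e_i-1)}\le e^{u^2}$ for $|u|\le\frac12$, Chernoff's bound with $u=\epsilon/8$ gives (2).

Second, let $f$ be a complex function of $M$ independent random vectors, which changes by at most $d$ when any one of them is changed. McDiarmid's inequality [10], applied to the real and imaginary parts, gives

$$
\mathbb P\big(|f-\mathbb Ef|>\epsilon\big)\le4e^{-\epsilon^2/(2Md^2)}.\tag{3}
$$

### 3.2. The three steps of the proof.

Multiplying every $\mathbf y_n$ by $\mathbf R^{-1/2}$ preserves both row spaces, so we take $\mathbf R=I$. Let $\xi_m\in\mathbb C^{N+2L-1}$ list the conjugates of the $m$-th components of $\mathbf y_1,\dots,\mathbf y_{N+2L-1}$. The vectors $\xi_1,\dots,\xi_M$ are independent and $\mathcal N_c(0,I)$. Define the window matrices $J_l$ by $J_l\xi=(\xi(l),\dots,\xi(l+N-1))^T$, and set

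$$
Z_m=N^{-1/2}(J_1\xi_m,\dots,J_{2L}\xi_m)=(A_m,B_m),
$$

where $A_m$ and $B_m$ are $N\times L$. Up to order and scaling, the columns of the $A_m$ are those of $\mathbf Y_p^*$, and the columns of the $B_m$ are those of $\mathbf Y_f^*$.

Both $\mathbf Y_p$ and $\mathbf Y_f$ have rank $ML$ almost surely. To see this, note that $\det(\mathbf Y_p\mathbf Y_p^*)$ is a polynomial in the real and imaginary parts of the data. It equals 1 when each $\xi_m$ is the $(mL)$-th coordinate vector, so it is almost surely nonzero. The matrix $\mathbf Y_f$ has the same law as $\mathbf Y_p$.

Let $P$ and $Q$ be the orthogonal projections on the column spaces of $(A_1,\dots,A_M)$ and $(B_1,\dots,B_M)$. Fix $t\ge1$ and write

$$
P^\perp=I-P,\qquad Q^\perp=I-Q,\qquad G=(P+Q+tI)^{-1},\qquad \tau=\tfrac1N\operatorname{Tr}.
$$

The matrices $P^\perp,Q^\perp,G$ are defined for all values of the data and have norm at most 1. A subscript $-m$ denotes the same matrix built without $\xi_m$.

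**First step: the windows of one component are nearly orthogonal.**

**Lemma 1.** *Let $F$ be a product of at most three factors taken from $P^\perp,Q^\perp,G$. Then, almost surely,*

$$
\max_{m\le M}\big\|Z_m^*F_{-m}Z_m-\tau(F)\,I_{2L}\big\|\to0 .
$$

*Proof.* Fix $k,l\le2L$ and let $S=J_lJ_k^*$. Then $\|S\|\le1$. Moreover $S=I$ if $k=l$, and $S$ has zero diagonal if $k\neq l$.

The $(k,l)$ entry of $Z_m^*F_{-m}Z_m$ is $N^{-1}\xi_m^*J_k^*F_{-m}J_l\xi_m$, and $F_{-m}$ is independent of $\xi_m$. By (2), this entry is within $\epsilon$ of $\tau(F_{-m}S)$, except with probability at most $4e^{-N\epsilon^2/32}$.

Next, $P-P_{-m}$ and $Q-Q_{-m}$ have rank at most $L$. Hence

$$
G_{-m}-G=G_{-m}\,(P+Q-P_{-m}-Q_{-m})\,G\tag{4}
$$

has rank at most $2L$. So $F-F_{-m}$ has rank at most $6L$ and norm at most 2, which gives

$$
|\tau(FS)-\tau(F_{-m}S)|\le12L/N.\tag{5}
$$

If $k=l$, then $\tau(FS)=\tau(F)$, as required. Suppose that $k\ne l$. The modulation $\xi_m(n)\mapsto e^{in\theta}\xi_m(n)$, applied to all $m$, preserves the law of the data. It sends every window $J_r\xi_m$ to a scalar multiple of $UJ_r\xi_m$, where $U=\operatorname{diag}(e^{i\theta},\dots,e^{iN\theta})$. It therefore sends $F$ to $UFU^*$. Thus $\mathbb EF=U(\mathbb EF)U^*$ for every $\theta$, so $\mathbb EF$ is diagonal and $\mathbb E\,\tau(FS)=0$. By (5), changing one $\xi_m$ changes $\tau(FS)$ by at most $24L/N$. Since $ML<N$, (3) shows that $|\tau(FS)|\le\epsilon$, except with probability at most $4e^{-N\epsilon^2/(1152L)}$.

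A union bound over $m,k,l$ now shows that all the entries of all the matrices $Z_m^*F_{-m}Z_m-\tau(F)I_{2L}$ have modulus at most $2\epsilon+12L/N$, except with probability at most

$$
16L^2\Big(Me^{-N\epsilon^2/32}+e^{-N\epsilon^2/(1152L)}\Big).\tag{6}
$$

This is summable in $N$, and the Borel–Cantelli lemma concludes the proof. ∎

**Second step: an exact identity.** Define

$$
T_m=(P_{-m}^\perp A_m,\ Q_{-m}^\perp B_m),\qquad
D_m=\begin{pmatrix}A_m^*P_{-m}^\perp A_m&0\\0&B_m^*Q_{-m}^\perp B_m\end{pmatrix}.
$$

**Lemma 2.** *If $\mathbf Y_p$ and $\mathbf Y_f$ have rank $ML$, then*

$$
\operatorname{Tr}\big[(P+Q)G\big]=\sum_{m=1}^M\operatorname{Tr}\Big[(D_m+T_m^*G_{-m}T_m)^{-1}\,T_m^*G_{-m}Z_m\Big].\tag{7}
$$

*Proof.* By the rank assumption, $D_m$ is positive definite, and so is $D_m+T_m^*G_{-m}T_m$. We have

$$
P=\sum_{m=1}^MA_m\,(A_m^*P_{-m}^\perp A_m)^{-1}A_m^*P_{-m}^\perp .\tag{8}
$$

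Indeed, the right side vanishes on $\ker P$, and it maps each $A_j$ to itself because $P_{-m}^\perp A_j=0$ for $m\ne j$. Also, $P-P_{-m}$ is the orthogonal projection on the column space of $P_{-m}^\perp A_m$. Adding the corresponding formulas for $Q$, we get

$$
P+Q=\sum_{m=1}^MZ_mD_m^{-1}T_m^*,\qquad P+Q-P_{-m}-Q_{-m}=T_mD_m^{-1}T_m^* .
$$

Insert the second formula in (4) and multiply on the left by $T_m^*$. This gives

$$
T_m^*G_{-m}=(D_m+T_m^*G_{-m}T_m)\,D_m^{-1}T_m^*G .
$$

The first formula gives $\operatorname{Tr}[(P+Q)G]=\sum_m\operatorname{Tr}[D_m^{-1}T_m^*GZ_m]$, and (7) follows. ∎

**Third step: the quadratic equation.** Put

$$
s=1+t,\qquad z=s^2,\qquad h_N=\int\frac{d\hat\mu_N(\lambda)}{z-\lambda}.
$$

The singular value decomposition of $\boldsymbol\Sigma$ provides orthonormal bases $(u_k)$ and $(v_k)$ of the ranges of $P$ and $Q$ such that $u_j^*v_k=\sqrt{\lambda_k}\,\delta_{jk}$. Let $\Theta=(u_1,v_1,\dots,u_{ML},v_{ML})$. Then $\Theta\Theta^*=P+Q$, so that $\Theta^*G\Theta=I-t(\Theta^*\Theta+tI)^{-1}$. The matrix $\Theta^*\Theta+tI$ is block diagonal, with blocks

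$$
\begin{pmatrix}s&\sqrt{\lambda_k}\\ \sqrt{\lambda_k}&s\end{pmatrix}.
$$

Hence $u_k^*Gu_k=v_k^*Gv_k=1-ts/(z-\lambda_k)$. Summing over $k$, we may define

$$
\beta=\tau(PG)=\tau(QG)=c_N(1-ts\,h_N),\qquad \alpha=\tau(P^\perp G)=\tau(Q^\perp G)\in[0,1].
$$

Applying $\tau$ to $(P+Q+tI)G=I$ gives $2\beta+t(\alpha+\beta)=1$. Therefore

$$
c_N-\beta=c_N\,ts\,h_N,\qquad 1-c_N+\alpha=\frac st\big[1-2c_N+c_N(z-1)h_N\big].\tag{9}
$$

Each nonzero $L\times L$ block of $D_m$, $T_m^*G_{-m}T_m$ and $T_m^*G_{-m}Z_m$ is a block of some matrix $Z_m^*F_{-m}Z_m$, in the same position. By Lemma 1, the off-diagonal blocks tend to zero. For the upper diagonal blocks, $F$ is $P^\perp$, $P^\perp GP^\perp$ and $P^\perp G$ respectively, and $\tau(F)$ is $1-c_N$, $\alpha$ and $\alpha$. The lower diagonal blocks are the same with $Q$ in place of $P$. Thus, almost surely, in norm and uniformly in $m$,

$$
D_m+T_m^*G_{-m}T_m=(1-c_N+\alpha)I_{2L}+o(1),\qquad T_m^*G_{-m}Z_m=\alpha I_{2L}+o(1).
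$$

Since $1-c_N+\alpha\ge1-c_N\to1-c>0$, dividing (7) by $2N$ yields

$$
\beta=\frac{c_N\,\alpha}{1-c_N+\alpha}+o(1),\quad\text{that is,}\quad (c_N-\beta)(1-c_N+\alpha)=c_N(1-c_N)+o(1).
$$

By (9), this reads

$$
z\,h_N\big[1-2c_N+c_N(z-1)h_N\big]=1-c_N+o(1).\tag{10}
$$

It remains to solve this equation. Fix a realization for which (10) holds for all rational $t\ge1$; almost every realization has this property. Let $\nu$ be a subsequential weak limit of $(\hat\mu_N)$, and let $h(z)=\int(z-\lambda)^{-1}d\nu(\lambda)$. At each point $z=(1+t)^2$ with rational $t\ge1$, the number $h(z)$ is positive and satisfies

$$
cz(z-1)\,h^2+(1-2c)z\,h-(1-c)=0 .
$$

The two roots have opposite signs and the discriminant is $z^2-bz$, so

$$
h(z)=\frac{2c-1+\sqrt{1-b/z}}{2c\,(z-1)}.\tag{11}
$$

With the principal square root, both sides are analytic on $\mathbb C\setminus[0,1]$, and (11) holds on this whole domain by the identity theorem.

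The function (11) extends continuously from the upper half-plane to $\mathbb R\setminus\{0,1\}$. By Stieltjes inversion, $\nu$ has on that set the density

$$
-\frac1\pi\operatorname{Im}h(\lambda+i0)=\frac{\sqrt{b/\lambda-1}}{2\pi c\,(1-\lambda)}\,\mathbf 1_{(0,b)}(\lambda),
$$

which is the density in (1). The atoms are given by $\nu(\{x\})=\lim_{\eta\downarrow0}i\eta\,h(x+i\eta)$. There is none at 0, where $h(z)=O(|z|^{-1/2})$. Since $\sqrt{1-b}=|2c-1|$,

$$
\nu(\{1\})=\frac{2c-1+|2c-1|}{2c}=\max\Big(2-\frac1c,\,0\Big).
$$

Hence $\nu=\mu$. The probability measures on $[0,1]$ form a weakly compact set, so the whole sequence converges to $\mu$. This proves Theorem 1. ∎

## 4. APPLICATION TO A GROWING NUMBER OF LAGS

A whiteness test built on $\hat\mu_N$ only examines lags up to $2L-1$. For this reason, [12] raises the question of letting $L$ tend to infinity. The estimate (6) gives the limit under the white noise hypothesis when $L$ grows slowly.

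**Corollary 1.** *For the same Gaussian noise, the conclusion of Theorem 1 holds when $L=L(N)$, provided that $ML/N\to c\in(0,1)$ and $L^3\log N/N\to0$.*

*Proof.* Fix $\eta\in(0,1]$ and take $\epsilon=\eta/L$ in (6). The resulting bound is still summable in $N$. The norm of a $2L\times2L$ matrix is at most $2L$ times the largest modulus of its entries. So, almost surely, the maximum in Lemma 1 is eventually at most $4\eta+24L^2/N$, and Lemma 1 remains true. Lemma 2 is exact. In the third step, an error that is $o(1)$ in norm contributes $o(L)$ to each of the $M$ traces in (7), hence $o(N)$ in total. The rest of the proof is unchanged. ∎

## 5. CONCLUDING REMARKS

The Hankel structure costs only one observation in this proof: modulation makes $\mathbb EF$ diagonal, so that distinct windows of one component decouple. This observation depends on the circular symmetry of the noise, and real-valued noise would need a substitute for it. The condition in Corollary 1 comes from bounding a norm entry by entry, and we do not claim that it is sharp.
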